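# The Capacity of Total-Variation Line Spectral Estimation from Multirate Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multirate system observes a sum of sinusoids through $p$ uniform samplers, each with its own rate and delay. Existing guarantees for total-variation minimization require one sampler to resolve all the frequencies by itself. With $n$ samples per sampler, this limits them to about $\sqrt n$ random frequencies. This work determines what joint processing can achieve: for fixed $p$, the best system recovers $n^{p/(p+1)+o(1)}$ random frequencies.

The first part treats synchronous coprime systems. Their recovery threshold is found up to constant factors, and it peaks at order $n^{p/(p+1)}$. The second part shows that no choice of rates and delays improves the exponent, either on a common grid or for sufficiently undersampled asynchronous systems. The converse rests on the fact that aliasing forces every dual certificate to nearly saturate at spurious frequencies, two of which demand opposite signs.

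## I. Introduction

Convex programming can locate the spectral lines of a signal without discretizing the frequency axis. Normalize the band to $\mathbb B=[-\frac12,\frac12]$, write $e(t)=e^{i2\pi t}$, and consider the $s$-spikes model

$$y(t)=\int_{\mathbb B}e(t\nu)\,d\mu_\star(\nu),\qquad \mu_\star=\sum_{r=1}^s\alpha_r\delta_{\nu_r},\qquad \alpha_r=|\alpha_r|e(\phi_r)\neq0. \tag{I.1}$$

Given the samples at a finite set $\mathcal I$ of instants, the spectrum is estimated by

$$\min_\mu\ \|\mu\|_{\rm TV}\quad\text{subject to}\quad \int_{\mathbb B}e(t\nu)\,d\mu(\nu)=y(t),\quad t\in\mathcal I. \tag{I.2}$$

In a *multirate sampling system* (MRSS), $\mathcal I$ is a union of $p$ arithmetic progressions of length at most $n$. Each sampler folds the band onto a circle, which it sees at resolution about $1/n$. By the birthday paradox, every sampler confuses some pair of random frequencies once $s\gg\sqrt n$. Different samplers may confuse different pairs, however, and Program (I.2) uses them jointly. This raises the following question.

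*How many random spectral lines can Program (I.2) recover from $p$ samplers, if their rates and delays are chosen optimally?*

### Related work on multirate line spectral estimation

Candès and Fernandez-Granda [3] proved exact recovery from one sampler under a separation of order $1/n$. Tang et al. [4] extended this to random subsets of the samples, assuming random phases.

The closest work is that of Ferreira Da Costa and Dai [1], [2], who formulated Program (I.2) for multirate systems and discussed its range-extension and resolution benefits. Both conditions of their recovery theorem [1, Theorem III.5] require all the folded frequencies to be $2.52/(n-1)$-separated in at least one sampler. For independent uniform frequencies, this has probability at most $p\exp(-2.52\,s(s-1)/n)$. Dossal, Duval and Poon [5] likewise average univariate certificates, for Fourier samples along radial lines. Their guarantee for $s$ random sources needs a sampling range of order $s^2$.

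Coprime samplers are studied in [6]. For frequencies on a grid, a peeling decoder recovers $s$ random lines from $O(s)$ samples taken on a few subsampled grids [7]. Off the grid, Prony's method identifies the folded frequencies from $2s$ exact samples. The limit established here is therefore a property of the convex program, not of identifiability.

The notion of a *ghost* is borrowed from particle tomography and dynamic super-resolution [8], [9]. Our grouping of samplers is the Dilworth truncation familiar from submodular optimization [10].

### Focus and organization of this paper

Section II states the answer in Theorem II.2. Section III gives a local separation condition and the recovery threshold for coprime systems, with proofs in the appendices. Section IV proves the main theorem, and is mostly devoted to the converse.

## II. Capacity of Multirate Sampling Systems

### A. Problem setup

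Let $p\ge2$. Sampler $j$ acquires the instants

$$\mathcal I_j=\{a_j+l_jt:\ t=0,\dots,n_j-1\},\qquad n_j\le n,$$

and $\mathcal I=\bigcup_{j=1}^p\mathcal I_j$. The undersampling factor is $l_j>0$ and the delay is $a_j$. We consider two classes of systems.

- A system is *aligned* if all the $l_j$ and $a_j$ are integers. This is the common supporting grid setting of [1]. Frequencies are then understood modulo 1.
- A system is *undersampled* if $l_j\ge8p$ for all $j$. The $l_j$ and $a_j$ are otherwise arbitrary real numbers.

### B. Notations

We write $\mathbb T=\mathbb R/\mathbb Z$, $[p]=\{1,\dots,p\}$ and $(N)_q=N(N-1)\cdots(N-q+1)$. The distance from $t$ to $\mathbb Z$ is $\langle t\rangle$. For a measure, $\|\cdot\|$ is the total-variation norm. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. Further dependence is shown by a subscript.

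### C. Dual problem and certifiability

Let $\mathcal Q$ be the span of the functions $\nu\mapsto e(t\nu)$, $t\in\mathcal I$. A *certificate* is an element $Q\in\mathcal Q$ such that

$$|Q|\le1\ \text{ on }\mathbb B,\qquad Q(\nu_r)=e(-\phi_r)\ \text{ for all }r. \tag{II.1}$$

**Lemma II.1** (Dual certifiability). *The measure $\mu_\star$ solves Program (I.2) if and only if a certificate exists.*

*Proof:* This is the standard duality argument. The feasible measures are the continuous extensions to $C(\mathbb B)$ of the functional $Q\mapsto\int Q\,d\mu_\star$ on $\mathcal Q$. By the Hahn–Banach theorem, the optimal value is the norm of this functional, which is attained because $\mathcal Q$ is finite-dimensional. It equals $\sum_r|\alpha_r|$ exactly when (II.1) is solvable. ∎

A certificate for a set of spikes is also a certificate for each of its subsets.

### D. Main result

**Theorem II.2** (Capacity of $p$ samplers). *Fix $p\ge2$, let $n\to\infty$, and draw $\nu_1,\dots,\nu_s$ independently and uniformly in $\mathbb B$.*

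*(a) There are explicit aligned systems with the following property. If $s=o(n^{p/(p+1)})$, then with probability tending to one, $\mu_\star$ is the unique solution of Program (I.2) for every choice of amplitudes.*

*(b) Fix $\varepsilon>0$, let $s\ge n^{p/(p+1)+\varepsilon}$, and let the phases $\phi_r$ be uniform and independent of each other and of the frequencies. With probability tending to one, $\mu_\star$ is not a solution of Program (I.2), whatever the moduli $|\alpha_r|$. The convergence is uniform over all aligned and all undersampled systems.*

Thus two samplers raise the birthday exponent from $1/2$ to $2/3$, and three raise it to $3/4$. No fixed number of samplers makes the capacity proportional to the number of samples.

*Remark II.3.* All our statements concern Program (I.2) itself. We do not use the reduced semidefinite program of [1, Theorem II.4], which is not always equivalent to its dual. For $\mathcal I=\{0,1,3\}$, the reduced constraints force a diagonal Gram matrix and hence describe the $\ell_1$ ball, whereas $|1+z-z^3|<3$ on the unit circle.

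## III. Coprime Sampling Systems

### A. Observation model

We use a centered version of the synchronous coprime system of [1]. Take pairwise coprime integers $k_1,\dots,k_p\in[k,2k]$ and an integer $T$, and set

$$P=\prod_jk_j,\qquad l_j=P/k_j,\qquad a_j=-PT,\qquad n_j=2k_jT+1.$$

It is convenient to rescale frequencies as $\xi=P\nu\in\mathbb R/P\mathbb Z$. Sampler $j$ then runs at rate $k_j$ during the time window $[-T,T]$. The space $\mathcal Q$ consists of the sums $\sum_jQ_j$, where $Q_j$ is a trigonometric polynomial of degree at most $k_jT$ in $\xi/k_j$.

### B. Dual certifiability under local separation

Assume $T\ge1024p^3$ and put $\Delta=32p^3/T$.

**Definition III.1.** Two distinct spikes *collide in sampler $j$* if ${\rm dist}(\xi_r-\xi_{r'},k_j\mathbb Z)<\Delta$. Among the spikes involved in some collision, join $r$ and $r'$ when $\langle\xi_r-\xi_{r'}\rangle<\Delta$, and call the connected components *clusters*. The spectrum is *locally separated* if every cluster has at most $2p$ members and admits a sampler in which none of its members collides.

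The collision-free sampler may vary from cluster to cluster, so every sampler may have many collisions.

**Theorem III.2.** *Suppose that $s\le kT$, that the $\xi_r$ are distinct modulo 1, and that the spectrum is locally separated. Then $\mu_\star$ is the unique solution of Program (I.2) for every choice of amplitudes.*

The proof, in Appendix A, glues single-sampler certificates by a polynomial partition of unity.

**Proposition III.3.** *For independent uniform frequencies, local separation fails with probability at most*

$$\frac1{2\Delta}\Big(\frac{4p^3}{k}\Big)^p\max\big\{(4ps\Delta)^2,\ (4ps\Delta)^{2p}\big\}. \tag{III.1}$$

The proof is in Appendix B.

### C. Recovery threshold

The next theorem, proved in Appendix C, shows that local separation gives the correct order of magnitude.

**Theorem III.4** (Coprime threshold). *Fix $p$, let $T\to\infty$, and let $k$ vary arbitrarily. For independent uniform frequencies, set*

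$$s_\star=\min\big\{(k^pT)^{1/2},\ k^{1/2}T^{1-1/(2p)}\big\}.$$

*If $s/s_\star\to0$, then with probability tending to one, $\mu_\star$ is the unique solution for all amplitudes. If $s/s_\star\to\infty$ and the phases are drawn as in Theorem II.2(b), then with probability tending to one, $\mu_\star$ is not a solution.*

*Remark III.5.* Range extension first helps and then hurts. If $n\asymp kT$ and $l_j\asymp n^\lambda$ with $0\le\lambda<p-1$, then

$$s_\star\asymp n^{\min\left\{\frac{1+\lambda}2,\ 1-\frac{1+\lambda}{2p}\right\}}.$$

The exponent rises from $1/2$ to $p/(p+1)$, reached at $\lambda=(p-1)/(p+1)$. It falls back to $1/2$ as $\lambda\to p-1$.

Since (III.1) is explicit in $p$, the number of samplers may also grow.

**Corollary III.6.** *Let $s\ge4$ and $0<\zeta<1$. A deterministic coprime system with $\lceil\log_2(s/\zeta)\rceil$ samplers and $O(s\log^8(s/\zeta))$ samples in total recovers $s$ independent uniform frequencies, with arbitrary amplitudes, with probability at least $1-\zeta$.*

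*Proof:* Take $T=128p^4s$, so that $4ps\Delta=1$. Take $k=C_0p^3$, with an absolute constant $C_0\ge16$ large enough for $[k,2k]$ to contain $p$ primes. Then (III.1) is at most $2ps4^{-p}\le\zeta$. ∎

## IV. Proof of Theorem II.2

Subsections A to D prepare the proof of part (b). It suffices to treat undersampled systems. Indeed, multiplying all the instants of an aligned system by $8p$ makes it undersampled. A certificate $Q$ for the uniform frequencies $8p\nu_r \bmod 1$ then gives the certificate $Q(8p\,\cdot)$ for the $\nu_r$.

We regard the spikes as independent uniform points $(\nu_r,\phi_r)$ of $\mathbb B\times\mathbb T$. This set lies in the group $G=\mathbb R\times\mathbb T$, equipped with Lebesgue measure. Put $\iota=(0,\frac12)$. A certificate defines $g(\nu,\phi)=\Re(e(\phi)Q(\nu))$, which satisfies, on $\mathbb B\times\mathbb T$,

$$g\le1,\qquad g=1\text{ at every spike},\qquad g(z+\iota)=-g(z). \tag{IV.1}$$

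### A. Splitting a certificate

The size of a displacement $u=(\nu,\phi)$, as seen by sampler $j$, is

$$|u|_j=\max\{|\nu|,\ n\langle l_j\nu\rangle,\ \langle a_j\nu+\phi\rangle\}.$$

This function is even and subadditive.

**Lemma IV.1.** *On $[-\frac38,\frac38]\times\mathbb T$ one can write $g=\sum_jg_j$, where the $g_j$ are real, $|g_j|\le C$, and $|g_j(x)-g_j(x')|\le C|x-x'|_j$.*

*Proof:* Let $V$ be the de la Vallée Poussin kernel on $\mathbb T$. It has degree less than $2n$, $\|V\|_1\le3$, and $\hat V(t)=1$ for $|t|\le n$. Set

$$\tau_j=\frac{\lfloor l_j/(8p)\rfloor}{l_j}\in\Big[\frac1{16p},\frac1{8p}\Big],\qquad \Lambda_j(w)=\frac{(\tau_j-|w|)_+}{\tau_j^2},\qquad H_j(w)=V(l_jw)\Lambda_j(w).$$

Since $\tau_j$ is a multiple of $1/l_j$, integrating a $1/l_j$-periodic function against any translate of $\Lambda_j$ returns its mean. Hence $\|H_j\|_1\le3$. Shifting the two factors in turn and using Bernstein's inequality,

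$$\|H_j(\cdot+\nu)-H_j\|_1\le\|V'\|_1\langle l_j\nu\rangle+6|\nu|/\tau_j\le C(n\langle l_j\nu\rangle+|\nu|). \tag{IV.2}$$

Let $\mathcal V_j$ be convolution with $e(a_jw)H_j(w)$. By the same averaging property, $\mathcal V_j$ fixes $e(t\nu)$ for all $t\in\mathcal I_j$. These operators commute, so $\prod_j(1-\mathcal V_j)Q=0$. Telescoping gives

$$Q=\sum_j\mathcal V_jQ^{(j)},\qquad Q^{(j)}=\prod_{i<j}(1-\mathcal V_i)Q,$$

and $|Q^{(j)}(w)|\le4^{j-1}$ for $|w|\le\frac12-\frac{j-1}{8p}$. Define

$$g_j(\nu,\phi)=\Re\Big(e(\phi+a_j\nu)\int Q^{(j)}(w)\,e(-a_jw)\,H_j(\nu-w)\,dw\Big).$$

For $|\nu|\le\frac38$, the integral only involves points where the bound on $Q^{(j)}$ holds. The claims follow from $\|H_j\|_1\le3$ and (IV.2). ∎

### B. Grouping the samplers

Some samplers may be largely redundant, and we merge those. For nonempty $J\subseteq[p]$, let

$$\mathcal B_J(\delta)=\{u:\ |u|_j\le\delta\text{ for all }j\in J\},\qquad v(J)=|\mathcal B_J(\tfrac12)|.$$

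The band contains $\lfloor l_j\rfloor$ full periods of $\langle l_j\nu\rangle$, so $v(\{j\})\ge1/(2n)$. For $\delta\le\frac14$ we also have

$$|\mathcal B_J(2\delta)|\le4^{2p+1}|\mathcal B_J(\delta)|. \tag{IV.3}$$

To see this, note that $\mathcal B_J(2\delta)$ is defined by at most $2p+1$ signed coordinates lying in $[-2\delta,2\delta]$. Cut each range into four equal parts. Two points of the same cell differ by an element of $\mathcal B_J(\delta)$.

Put $s_0=n^{p/(p+1)}$. The next lemma is where this exponent arises.

**Lemma IV.2.** *There is a partition $J_1,\dots,J_q$ of $[p]$ with the following property. Write $v_i=v(J_i)$ and $v_A=v(\bigcup_{i\in A}J_i)$. For every nonempty $A\subseteq[q]$ and all $b_i\in\{1,2\}$,*

$$v_A\le s_0^{|A|-1}\prod_{i\in A}v_i,\qquad v_A\le2^p\prod_{i\in A}(s_0v_i)^{b_i}. \tag{IV.4}$$

*Proof:* Choose a partition maximizing $\prod_i(s_0v(J_i))$. Merging the blocks of $A$ cannot increase this product, which gives the first inequality. Splitting a block into singletons cannot increase it either, so $s_0v_i\ge(s_0/2n)^{|J_i|}$. Therefore

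$$\prod_{i\in A:\,b_i=2}s_0v_i\ \ge\ (s_0/2n)^p=2^{-p}s_0^{-1}.$$

Combining this with $v_A\le s_0^{-1}\prod_{i\in A}s_0v_i$ gives the second inequality. ∎

From now on, indices refer to blocks. Thus $|\cdot|_i$ is the maximum of the former $|\cdot|_j$ over $J_i$, and $g_i$ is the sum of the former $g_j$. Lemma IV.1 remains valid.

For $\delta\le\frac14$, let $K_i^\delta$ be the probability density on $G$ proportional to $(\delta-|u|_i)_+$. Its normalizing constant is at least $\frac\delta2|\mathcal B_{J_i}(\delta/2)|$. Hence (IV.3) gives

$$\|K_i^\delta\|_\infty\le C_\delta/v_i,\qquad \|K_i^\delta(\cdot-u)-K_i^\delta\|_1\le C|u|_i/\delta. \tag{IV.5}$$

### C. Ghosts

We may assume $\varepsilon<1/(p+1)$. Set $R=\lceil2/\varepsilon\rceil$, fix $\omega>0$ with $(R+1)(q+2)\omega\le\frac18$, and put $\delta_t=\omega^{R+1-t}$ for $0\le t\le R$.

From the spikes, extract independent *layers* $S_0,\dots,S_R$ of a common size $N\asymp_\varepsilon s_0n^\varepsilon$, divisible by $2q$. Let $\sigma_t$ be the uniform probability measure on $S_t$. Then

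$$\kappa:=s_0/N\asymp_\varepsilon n^{-\varepsilon},\qquad \kappa^{R/2}\sqrt N\to0.$$

**Definition IV.3.** A *$\delta$-ghost* with center $z\in G$ is a tuple of spikes $\mathbf x=(x_1,\dots,x_q)$ such that $|x_i-z|_i\le\delta$ for all $i$.

Given kernels $K_i$ with any radii among the $\delta_t$, and a nonempty $B\subseteq[q]$, define

$$\Gamma_B(x_B)=\int_G\prod_{i\in B}K_i(x_i-z)\,dz,\qquad \Gamma=\Gamma_{[q]}.$$

We have $\Gamma_{\{i\}}=1$, and for $|B|\ge2$, integrating $\Gamma_B$ over $x_i$ gives $\Gamma_{B\setminus i}$. The integrand is supported on a set of measure at most $v_B$. So (IV.4) and (IV.5) give

$$\|\Gamma_B\|_\infty\le C_\omega s_0^{|B|-1}. \tag{IV.6}$$

**Lemma IV.4** (Opposite ghosts). *With probability $1-o(1)$, the layer $S_0$ contains two $\delta_0$-ghosts $\mathbf x^+$ and $\mathbf x^-$ with centers $z$ and $z+\iota$, for some $z\in[-\frac18,\frac18]\times\mathbb T$.*

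*Proof:* Split $S_0$ into $2q$ parts $S_i^\pm$ of size $N_0$. With $K_i=K_i^{\delta_0}$, put

$$\Phi_i^+(z)=\frac1{N_0}\sum_{x\in S_i^+}K_i(x-z),\qquad \Phi_i^-(z)=\frac1{N_0}\sum_{x\in S_i^-}K_i(x-z-\iota).$$

These random functions are independent. On $[-\frac18,\frac18]\times\mathbb T$ they have mean 1 and satisfy

$$\mathbb E\,\Phi_i^\pm(z)\Phi_i^\pm(z')\le1+(K_i*K_i)(z-z')/N_0.$$

Let $X$ be the average of $\prod_i\Phi_i^+\Phi_i^-$ over this set. Then $\mathbb EX=1$ and

$${\rm Var}\,X\le4\int_G\Big[\prod_i\Big(1+\frac{K_i*K_i}{N_0}\Big)^2-1\Big].$$

Each term of the expansion has integral at most $C_\omega v_A\prod_{i\in A}(Nv_i)^{-b_i}$, for some nonempty $A$ and $b_i\in\{1,2\}$. By (IV.4), this is at most $C_\omega\kappa$. Hence $X>0$ with probability $1-o(1)$. ∎

**Lemma IV.5** (Regular layers). *Let $t<R$, and give all the kernels radius $\delta_{t+1}$. With probability $1-o(1)$, the layer $S_t$ is regular in the following sense. For every $j$, every nonempty $B\not\ni j$ and every real function $\varphi$ on $S_t$,*

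$$\Big\|\int\Gamma_{B\cup j}(\cdot,x_j)\,\varphi(x_j)\,d\sigma_t(x_j)\Big\|_{L^2(G^B)}^2\le C_\omega s_0^{|B|-1}\|\varphi\|_{L^2(\sigma_t)}^2. \tag{IV.7}$$

*Proof:* The left side is the quadratic form on $L^2(\sigma_t)$ with the symmetric nonnegative kernel

$$Y(x,x')=\int\Gamma_{B\cup j}(x_B,x)\,\Gamma_{B\cup j}(x_B,x')\,dx_B.$$

By (IV.6), $Y\le C_\omega s_0^{|B|}$ and $\int Y(x,x')\,dx'\le C_\omega s_0^{|B|-1}$.

Condition on one spike $x\in S_t$. Its own contribution to $\int Y(x,\cdot)\,d\sigma_t$ is at most $C_\omega\kappa s_0^{|B|-1}$. By Chernoff's bound, the other spikes contribute at most $C_\omega s_0^{|B|-1}$, except with probability $e^{-c/\kappa}$. A union bound over the $N$ spikes and the Schur test conclude. ∎

### D. Balancing lemma

Suppose a nonnegative measure on ghosts has $q$ identical marginals. Since $\sum_ig_i=1$ at each spike, the mean of $\sum_ig_i(x_i)$ under this measure is 1. As $g\le1$, this forces $g$ to be close to 1 at the center of every ghost of substantial weight. We now complete the two opposite ghosts to a measure that is almost balanced in this sense.

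A *state at time $t$* is determined by $S_0,\dots,S_t$ and consists of:

- a nonnegative measure $\gamma$ on $\delta_t$-ghosts, with marginals $\pi_1,\dots,\pi_q$;
- a real measure $\beta$ on the spikes;
- *deficits* $D_i=\varphi_i\sigma_t$, with $\varphi_i\ge0$.

All these measures must be carried by spikes with $|\nu|\le\frac18+(t+1)(q+2)\omega$, a bound that never exceeds $\frac14$. We track three quantities:

$$M=\|\gamma\|+\sum_i\|D_i\|,\qquad \eta=\sum_i\|\pi_i+D_i-\beta\|,\qquad L=\sum_i\|\varphi_i\|_{L^2(\sigma_t)}.$$

We will use the following form of Hoeffding's variance bound [11]. Let $h\ge0$ be a function of at most $q$ variables, and let $U$ be its average over ordered tuples of distinct points among $N$ or $N-1$ independent uniform points. Write $h_B$ for its integral over the variables outside $B$. Then

$${\rm Var}\,U\le C\sum_{B\ne\emptyset}N^{-|B|}\|h_B\|_2^2. \tag{IV.8}$$

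Indeed, a fraction $O(N^{-b})$ of the pairs of tuples share exactly $b\ge1$ points. If the shared points occupy positions $B$ and $B'$, the covariance is at most $\|h_B\|_2\|h_{B'}\|_2$.

**Lemma IV.6** (Balancing). *Let $q\ge2$ and $t<R$, and suppose that $S_t$ is regular. Every state at time $t$ extends to a state at time $t+1$ with $\gamma'\ge\gamma$ and*

$$\mathbb EM'\le CM,\qquad \mathbb E\eta'\le C(\eta+\omega M)+C_\omega\sqrt\kappa\,M,\qquad \mathbb EL'\le C_\omega\sqrt\kappa\,L.$$

*The expectations are over $S_{t+1}$.*

*Proof:* Write $K_i=K_i^{\delta_{t+1}}$ and $\tilde K_i=K_i^{\delta_t}$. Let $K_A$ be the convolution of the $K_i$, $i\in A$. For $|A|\ge2$, define

$$\psi_A=K_A*D_{\min A}\ge0.$$

Then $\|\psi_A\|_1\le M$. Also $\|\psi_A\|_2\le C_\omega L$, by (IV.7) with $|B|=1$ and Young's inequality.

Write $F\approx F'$ when $\|F-F'\|_{L^1(G)}\le C(\eta+\omega M)$. For $i\in A$ and a $\delta_t$-ghost with center $z$, (IV.5) gives

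$$\|K_A(\cdot-x_i)-K_A(\cdot-z)\|_1\le C\omega.$$

Hence $K_A*\pi_i\approx K_A*\pi_j$ for $i,j\in A$. Using the definition of $\eta$, and (IV.5) again, we obtain

$$K_A*D_i\approx\psi_A,\qquad \tilde K_i*\psi_A\approx\psi_A\qquad(i\in A). \tag{IV.9}$$

*Step 1: the new ghosts.* Let $d_b$ be the derangement numbers:

$$d_0=1,\qquad d_1=0,\qquad d_b=(b-1)(d_{b-1}+d_{b-2}).$$

For every $j$ and every $A\subseteq[q]\setminus j$ with $|A|\neq1$, add to $\gamma$ the following family $(A,j)$, multiplied by $d_{|A|}$.

- If $A=\emptyset$, take $x_j\in S_t$ and the other coordinates distinct in $S_{t+1}$. The weight is $D_j(\{x_j\})\Gamma(\mathbf x)/(N)_{q-1}$, where $\Gamma$ is built from the $K_i$. Put $h=\int\Gamma\,dD_j(x_j)$.
- If $|A|\ge2$, take all coordinates distinct in $S_{t+1}$. The weight is $h(\mathbf x)/(N)_q$, where $h=\psi_A(x_j)\Gamma(\mathbf x)$. Here $\Gamma$ is built from $\tilde K_i$ for $i\in A$ and from $K_i$ otherwise.

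Call the resulting measure $\gamma'$. It is carried by $\delta_{t+1}$-ghosts. Frequency supports grow by at most $(q+2)\omega$ and stay inside the band. Expectations over new spikes are therefore integrals over $G$. Since $\int h\le M$ for each family, $\mathbb E\|\gamma'\|\le CM$.

*Step 2: the old deficits are filled.* The $j$-th marginal of family $(\emptyset,j)$ gives mass $D_j(\{x\})U_x$ to $x\in S_t$. Here $U_x$ averages $\Gamma$ over the new spikes, with $x_j=x$ fixed. For $x$ in the support of $D_j$, it has mean 1. By (IV.8) and (IV.6),

$${\rm Var}\,U_x\le C\sum_{\emptyset\ne B\not\ni j}N^{-|B|}\|\Gamma_{B\cup j}\|_\infty\le C_\omega\kappa.$$

So this marginal differs from $D_j$ by a measure of expected norm at most $C_\omega\sqrt\kappa\,M$.

*Step 3: the new marginals agree on average.* All the other added marginals live on $S_{t+1}$. Consider the density, with respect to $\sigma_{t+1}$, of the $i$-th marginal of a family. Its value at a spike $x$ is an average of $h$ with $x_i=x$ fixed, and its conditional mean is $h_{\{i\}}(x)$. This mean is

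$$h_{\{i\}}=\begin{cases}K_i*K_j*D_j,&A=\emptyset,\ i\ne j,\\ \psi_A,&A\ne\emptyset,\ i=j,\\ \tilde K_i*K_j*\psi_A,&i\in A,\\ K_i*K_j*\psi_A,&A\neq\emptyset,\ i\notin A\cup j.\end{cases}$$

By (IV.9), $h_{\{i\}}\approx\psi_{A\cup\{i,j\}}$ whenever $i\ne j$.

Fix $B$ with $b=|B|\ge2$, and collect the coefficient of $\psi_B$ in the $i$-th marginal.

- If $i\notin B$, only family $(B,i)$ contributes, with coefficient $d_b$.
- If $i\in B$, the contributing families are $(B\setminus j,\,j)$ and $(B\setminus\{i,j\},\,j)$ for $j\in B\setminus i$. Their total is $(b-1)(d_{b-1}+d_{b-2})=d_b$. The omitted families with $|A|=1$ do not affect this count, because $d_1=0$.

The coefficient is thus independent of $i$. The $i$-th marginal added on $S_{t+1}$ is therefore

$$(\Psi+\rho_i+Z_i)\,\sigma_{t+1},\qquad \Psi=\sum_{|B|\ge2}d_{|B|}\psi_B.$$

Here $\rho_i\approx0$ does not depend on $S_{t+1}$, and $Z_i$ is the deviation of the density from its conditional mean.

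*Step 4: the deviations are small.* Nonnegativity of the weights gives $\mathbb E\|Z_i\|_{L^1(\sigma_{t+1})}\le CM$. For each family, we claim that

$$\|h_B\|_2^2\le C_\omega s_0^{|B|-1}L^2.$$

For $A=\emptyset$ this is (IV.7). Otherwise, the Cauchy–Schwarz inequality gives

$$h_B^2\le\Gamma_B\int\psi_A(x_j)^2\,\Gamma\,dx_{[q]\setminus B}.$$

So $\|h_B\|_2^2\le\|\Gamma_B\|_\infty\|\psi_A\|_2^2$, and (IV.6) proves the claim. Applying (IV.8) with $x_i$ fixed and then integrating over $x_i$ yields

$$\mathbb E\|Z_i\|_{L^2(\sigma_{t+1})}^2\le C_\omega\sum_{B\ni i,\ |B|\ge2}N^{1-|B|}s_0^{|B|-1}L^2\le C_\omega\kappa L^2.$$

*Step 5: the new state.* Put $Z=\max_iZ_i$, and define

$$\varphi_i'=Z-Z_i\ge0,\qquad \beta'=\beta+(\Psi+Z)\sigma_{t+1}.$$

Steps 1 and 4 give the bounds on $M'$ and $L'$. The measure $\pi_i'+D_i'-\beta'$ is the sum of $\pi_i+D_i-\beta$, the error of Step 2, and $\rho_i\sigma_{t+1}$. The last term has expected norm $\|\rho_i\|_1$. This gives the bound on $\eta'$. ∎

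### E. Proof of the main statement

*Proof of (a):* Take $k=\lfloor n^{1/(p+1)}\rfloor$, $T=\lfloor(n-1)/(4k)\rfloor$, and $p$ distinct primes in $[k,2k]$, which exist for large $n$. Then $n_j\le n$ and $s_\star\asymp n^{p/(p+1)}$, so Theorem III.4 applies. ∎

*Proof of (b):* Let $\mathcal E$ be the event that the conclusion of Lemma IV.4 holds and that $S_0,\dots,S_{R-1}$ are regular. Then $\mathbb P(\mathcal E)\to1$. Start from the state

$$\gamma_0=\delta_{\mathbf x^+}+\delta_{\mathbf x^-},\qquad \beta=\sum_i\pi_i,\qquad D_i=\beta-\pi_i.$$

It satisfies $M_0\le C$, $\eta_0=0$ and $L_0\le C\sqrt N$.

If $q\ge2$, apply Lemma IV.6 $R$ times, stopping if a layer is not regular. If $q=1$, then $L_0=0$ and we keep the state unchanged. Since $\kappa^{R/2}\sqrt N\to0$, in both cases

$$\mathbb E\big[(\omega M_R+\eta_R+L_R)\mathbf 1_{\mathcal E}\big]\le C_\varepsilon\,\omega+o(1), \tag{IV.10}$$

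where $C_\varepsilon$ does not depend on $\omega$. This construction has made no reference to a certificate.

Now suppose that $\mathcal E$ holds and that a certificate exists. By Lemma IV.1, every ghost of $\gamma_R$ with center $z'$ satisfies

$$1-\sum_ig_i(x_i)\ge1-g(z')-C\omega.$$

By (IV.1), the term $1-g(z')$ is always nonnegative, and its values at $z$ and $z+\iota$ sum to 2. As $\gamma_R\ge\gamma_0$,

$$\int\Big(1-\sum_ig_i(x_i)\Big)d\gamma_R\ge2-C\omega M_R.$$

On the other hand, $\sum_i(\frac1q-g_i)$ vanishes at every spike carrying $\beta$. So, for the final state,

$$\int\Big(1-\sum_ig_i(x_i)\Big)d\gamma_R=\sum_i\int\Big(\frac1q-g_i\Big)d(\pi_i-\beta)\le C(\eta_R+L_R).$$

A certificate therefore forces $\omega M_R+\eta_R+L_R\ge c$ on $\mathcal E$. By Markov's inequality and (IV.10), a certificate exists with probability at most $C_\varepsilon\omega+o(1)$.

No estimate depends on the $l_j$ or the $a_j$. Letting $n\to\infty$ and then $\omega\to0$, we conclude by Lemma II.1. ∎

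## V. Discussion and Future Work

Synchronous coprime rates attain the best exponent available to total-variation minimization with $p$ samplers. Within the two classes studied, neither delays nor incommensurate rates improve it.

Three points remain open. First, the threshold is known up to constants for coprime systems, but the general converse loses a factor $n^\varepsilon$. Second, the converse does not cover non-aligned systems with some $l_j<8p$. Third, all the results concern noiseless samples, and the effect of noise on the best choice of rates is not addressed.

## Appendix A: Proof of Theorem III.2

We use the following interpolation theorem [3, Section 2].

> *If $f_c\ge128$ and $X\subset\mathbb T$ is $2/f_c$-separated, then any unimodular values on $X$ are interpolated by a trigonometric polynomial of degree at most $f_c$ whose modulus is strictly less than 1 off $X$.*

For empty $X$ we take the zero polynomial. Put $f_c=\lfloor T/(8p^3)\rfloor$, so that $f_c\ge128$ and $\Delta\ge2/f_c$.

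*Partition of unity.* Assign to each cluster a sampler in which none of its members collides. List the members of each cluster as a sequence of length $2p$, allowing repetitions.

Fix $j$ and $a,a'\in[2p]$. Select the $a$-th member of every cluster not assigned to $j$, and the $a'$-th member of every cluster assigned to $j$. These points lie in distinct clusters, so they are $\Delta$-separated modulo 1. Interpolate $-1$ at the former and $+1$ at the latter by a polynomial $F$ of degree at most $f_c$, and put $b_{j,a,a'}=(1+\Re F)/2$. Define

$$b_j=\prod_a\Big(1-\prod_{a'}(1-b_{j,a,a'})\Big).$$

This 1-periodic polynomial equals 1 on the clusters assigned to $j$ and 0 on the other clusters. Elsewhere on $\mathbb T$ it lies strictly between 0 and 1. Set

$$w_j=b_j\prod_{i<j}(1-b_i)\quad(j<p),\qquad w_p=\prod_{i<p}(1-b_i).$$

The $w_j$ are nonnegative, sum to 1, are not identically zero, and have degree at most $4p^3f_c\le T/2$. On a cluster assigned to $j$ we have $w_j=1$.

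*The certificate.* For the spikes that do not collide in sampler $j$, the points $\xi_r/k_j$ are $\Delta/k_j$-separated. Hence there is a polynomial $U_j$ of degree at most $k_jf_c$ in $\xi/k_j$ that equals $e(-\phi_r)$ at those points and has modulus less than 1 elsewhere. Let

$$Q=\sum_jw_jU_j.$$

As a polynomial in $\xi/k_j$, the weight $w_j$ has degree at most $k_jT/2$. Hence $Q\in\mathcal Q$, and clearly $|Q|\le1$. If $w_j(\xi_r)>0$, then spike $r$ does not collide in sampler $j$. Therefore $Q(\xi_r)=e(-\phi_r)$, and $Q$ is a certificate.

*Uniqueness.* Any solution $\mu$ satisfies $\int Q\,d\mu=\|\mu\|$. So $\mu$ is supported on $\{|Q|=1\}$ and $Q\mu\ge0$.

If $|Q(\xi)|=1$, then $U_j(\xi)=Q(\xi)$ for every $j$ with $w_j(\xi)>0$. For each such $j$, the point $\xi$ is congruent modulo $k_j$ to a spike. That spike does not depend on $j$, because the $\xi_r$ are distinct modulo 1. Consequently

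$$\mu=\sum_re(\phi_r)\mu_r,\qquad \mu_r\ge0,\qquad {\rm supp}\,\mu_r\subseteq\xi_r+\mathbb Z.$$

Moreover, ${\rm supp}\,\mu_r\subseteq\xi_r+k_j\mathbb Z$ whenever $w_j(\xi_r)>0$.

Fix $j$. The polynomial $w_j$ has at most $T$ zeros modulo 1. So the image of $\mu-\mu_\star$ in $\mathbb R/k_j\mathbb Z$ has at most $s+k_jT\le2k_jT$ atoms. It also has $2k_jT+1$ consecutive vanishing Fourier coefficients, so it is zero by the Vandermonde determinant.

The cosets $\xi_r+\mathbb Z$ are disjoint, so the image of each $\mu_r$ is $|\alpha_r|\delta_{\xi_r}$. By positivity, $\mu_r$ is supported on $\xi_r+k_j\mathbb Z$. This holds for all $j$, and coprimality gives $\mu=\mu_\star$. ∎

## Appendix B: Proof of Proposition III.3

View each collision as an edge labeled by its sampler. Suppose that local separation fails. We claim that there are $p$ labeled edges such that the edges of each label form a forest, and all their endpoints lie within $2p\Delta$ of one endpoint, modulo 1.

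If the offending cluster has at most $2p$ members, it contains an edge of every label. Choose one of each.

Otherwise, choose a connected set of $2p$ of its members. Then repeat the following $p$ times: pick one of these members not yet touched by a selected edge, and select one of its collisions. Each edge has a new endpoint, so the edges form a forest. All endpoints are within $2p\Delta$ of the first member picked. This proves the claim.

Write $\xi_r=\theta_r+h_r$, with $\theta_r\in[0,1)$ and $h_r\in\mathbb Z/P\mathbb Z$. By the Chinese remainder theorem, the $\theta_r$ and the residues $h_r\bmod k_j$ are all independent and uniform. Given the $\theta_r$, an edge with label $j$ allows at most one value of $h_r-h_{r'}\bmod k_j$. So the $p$ edges occur with conditional probability at most $k^{-p}$.

Let $\ell\in[2,2p]$ be the number of endpoints. There are at most $s^\ell(p\ell^2)^p$ configurations with a distinguished endpoint. The proximity condition has probability at most $(4p\Delta)^{\ell-1}$. The failure probability is thus at most

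$$\sum_{\ell=2}^{2p}s^\ell(4p\Delta)^{\ell-1}\Big(\frac{4p^3}k\Big)^p,$$

which is bounded by (III.1). ∎

## Appendix C: Proof of Theorem III.4

### A. Recovery

The bound (III.1) is at most $C\max\{(s/s_\star)^2,(s/s_\star)^{2p}\}$. Also $s_\star\le kT$, and the frequencies are almost surely distinct modulo 1. The first assertion follows from Theorem III.2.

### B. Failure

Put $W=40pT$, and round each $\xi_r$ down to a point $\tilde\xi_r\in W^{-1}\mathbb Z$. Call a spike *positive* if $\langle\phi_r\rangle\le1/(40p)$, and *negative* if $\langle\phi_r-\frac12\rangle\le1/(40p)$.

A certificate satisfies $|Q'(\xi)|\le2\pi T$, by Bernstein's inequality. At positive and negative spikes respectively, it follows that

$$\pm\Re Q(\tilde\xi_r)\ge1-\frac1{2p}.$$

Call $\theta\in W^{-1}\mathbb Z\cap[0,1)$ *obstructed* if, for every $j$, the coset $\theta+\mathbb Z$ contains a positive and a negative rounded spike that are congruent modulo $k_j$.

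An obstructed $\theta$ excludes any certificate. To see this, write $\Re Q(\theta+h)=\sum_jF_j(h\bmod k_j)$ for integer $h$, and put $o_j=\max F_j-\min F_j$. The residues can be chosen independently, so $\sum_jo_j\le2$. The pair belonging to sampler $j$ gives $\sum_{i\ne j}o_i\ge2-1/p$. Summing over $j$ yields $2(p-1)\ge2p-1$, a contradiction.

It remains to show that some $\theta$ is obstructed with probability tending to one. Since $s\to\infty$, we may keep only a Poisson number of spikes with mean $s/2$. Counts in disjoint regions are then independent. After passing to a subsequence, one of two cases holds.

*Case 1: $s^2/(k^pT)\to\infty$.* At each of the $PW$ grid points, the numbers of positive and negative rounded spikes are independent Poisson variables with mean $\asymp s/(PT)$. A point carrying both signs produces an obstruction. The probability that there is no such point is at most

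$$\exp\big(-cPT\min\{1,s/(PT)\}^2\big)\to0.$$

*Case 2: $T\,(s^2/(kT^2))^p\to\infty$.* Give each spike an independent uniform color in $[p]$. Fix $\theta$ and a color $j$. The numbers of rounded spikes of color $j$ in $\theta+\mathbb Z$, with a given sign and a given residue modulo $k_j$, are independent Poisson variables with mean $\asymp s/(kT)$. So some residue carries both signs with probability at least $c\min\{1,s^2/(kT^2)\}$.

These events are independent over $j$ and $\theta$. The probability that no $\theta$ is obstructed is therefore at most

$$\exp\big(-cT\min\{1,s^2/(kT^2)\}^p\big)\to0.$$

Lemma II.1 concludes the proof. ∎
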